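# THE COST OF DISCARDING INACTIVE CUTS IN OUTER APPROXIMATION METHODS UNDER RANDOM CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex coercive function is minimized over an intersection of closed convex sets in $\mathbb R^d$. The sets are drawn independently from a fixed law and added as cuts, and old cuts may be discarded if this leaves the current minimizer unchanged. When nothing is discarded, the probability that the $n$th iterate violates a fresh constraint is known to be at most $d/(n+1)$. We prove that, for every nonanticipating discarding rule, the mean of this probability over the first $n$ iterates is at most $8d\,n^{-\gamma}$, where $\gamma=1/(5(d+1)^d)$. The exponent must be exponentially small in $d$, even for the rule that discards exactly the inactive cuts. The median time to reach an objective level is at most polynomial in the expected time without discarding, and the degree must grow at least linearly with $d$. Both lower bounds come from degenerate projection problems with finitely many polytopes, sampled nonuniformly.

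**Key words.** convex programming, cumulative base, cutting plane, inactive cut, outer approximation, random control, violation probability

**AMS subject classifications.** 65K05, 90C15, 90C25, 90C60

## 1. Introduction.

Consider the program

$$\text{(P)}\qquad \text{minimize } J \text{ over } S=\bigcap_{i\in I}S_i,$$

with solution $\overline x$, under the following assumptions.

(A1) $J\colon\mathbb R^d\to\mathbb R$ is strictly convex and coercive.

(A2) The sets $S_i$ are closed and convex, $S\ne\varnothing$, and $E$ is a closed convex superset of $S$.

(A3) The indices $(i_n)_{n\ge1}$ are independent with common law $\mu$ on $I$. The maps considered below are measurable, which is automatic when $I$ is countable.

For a finite set $K$ of positive integers, let $x(K)$ be the minimizer of $J$ over $E\cap\bigcap_{k\in K}S_{i_k}$. We study the following scheme.

**ALGORITHM 1.1.**

Step 0. *Set $K_0=\varnothing$, $x_0=x(\varnothing)$, and $n=1$.*

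Step 1. *Draw $i_n$ and set $x_n=x(K_{n-1}\cup\{n\})$.*

Step 2. *Choose $K_n\subset K_{n-1}\cup\{n\}$ such that $x(K_n)=x_n$.*

Step 3. *Increase $n$ by one and return to Step 1.*

**DEFINITION 1.1.** *A* rule *specifies $K_n$ as a function of $i_1,\dots,i_n$ and possibly of an independent random seed. The* full rule *discards nothing. The* active rule *is*

$$K_n=\{k\in K_{n-1}\cup\{n\}\mid x_n\in\operatorname{bd}S_{i_k}\}.$$

Combettes [4, Prop. 5.1] shows that every choice between these two is allowed in Step 2. Such choices give his Algorithm 6.1, here run under random control. In [4, section 5.3] he warns that discarding the inactive cuts may slow convergence. We ask how large this loss can be, and whether any rate depending only on the dimension survives.

Convergence with discarded cuts is a classical subject [1], [5], [15]. Rates are available when the cuts are selected by separation and the problem has additional structure [16], [18]. Under random control, a natural measure of progress is the violation probability

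$$v(x)=\mu\{i\in I\mid x\notin S_i\}.$$

The full rule satisfies $\mathsf E\,v(x_n)\le d/(n+1)$ for every problem and every law [2], [9]. It therefore moves at most $d(1+\log n)$ times in $n$ iterations, on average.

The closest work on discarding under random control concerns nondegenerate linear programs with $N$ uniformly sampled constraints. There the moves of the active rule are the Random-Edge pivots of the dual simplex method. Their worst-case expected number is $\Theta(\log^2N)$ for $d=2$ [8], [12], and $\Omega(\log^dN)$ for fixed $d$ [13]. Sampling with removal [3] addresses a different question, since it removes constraints in order to change the minimizer. We know of no published bound that covers arbitrary rules, or the active rule for general convex sets.

Let $V_d(n)$ be the supremum of $\frac1n\sum_{t<n}\mathsf E\,v(x_t)$ over all problems in $\mathbb R^d$, all laws, and all rules. Let $\gamma_d$ be the supremum of the exponents $\gamma$ for which $V_d(n)=O(n^{-\gamma})$. Our main result is

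$$\frac1{5(d+1)^d}\le\gamma_d\le 3^{-\lfloor d/18027\rfloor}.\tag{1.1}$$

The first inequality is proved for all $d$. The second is proved for $d\ge18027$, using only the active rule and degenerate projection problems. Thus a polynomial rate always survives, but $\log(1/\gamma_d)$ is of order $d$, up to a logarithmic factor.

Section 2 collects auxiliary facts. Section 3 proves the universal rate and deduces a bound for objective values. Section 4 constructs a problem in which the act of discarding maintains a counter. Section 5 uses such counters to prove the lower bounds.

## 2. Preliminaries.

### 2.1. Basic facts.

A time $n$ is a *move* if $x_n\ne x_{n-1}$.

**LEMMA 2.1.**

(i) *The time $n$ is a move if and only if $x_{n-1}\notin S_{i_n}$, and then $J(x_n)>J(x_{n-1})$.*

(ii) *If $y\in E$ and $J(y)<J(x(K))$, then $y\notin S_{i_k}$ for some $k\in K$.*

(iii) *Every finite $K$ has a subset $B$ with $|B|\le d$ and $x(B)=x(K)$.*

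*Proof.* Items (i) and (ii) follow from the definition and uniqueness of the minimizers. For (iii), the convex sets $C=\{y\in E\mid J(y)<J(x(K))\}$ and $(S_{i_k})_{k\in K}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. It includes $C$, because the other sets contain $x(K)$. Its remaining members define $B$. ∎

By (i), the expected number of moves up to time $n$ is $\sum_{t<n}\mathsf E\,v(x_t)$.

The next lemma is a weak form of Frankl's inequality for skew set pairs [6].

**LEMMA 2.2.** *Let $(B_l,W_l)_{1\le l\le m}$ be pairs of sets with $|B_l|\le d$, $|W_l|\le b$, and $B_l\cap W_l=\varnothing$. If $W_l\cap B_{l'}\neq\varnothing$ whenever $l<l'$, then $m\le(b+1)^d$.*

*Proof.* The case $d=0$ is clear. In general, every $B_l$ with $l\ge2$ contains some $e\in W_1$. For fixed $e$, the pairs $(B_l\smallsetminus\{e\},W_l)$ with $e\in B_l$ satisfy the hypotheses with $d-1$. By induction, $m\le1+b(b+1)^{d-1}\le(b+1)^d$. ∎

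### 2.2. Prescribing the active cuts.

**LEMMA 2.3.** *Let $Z$ be the vertex set of a polytope, let $Q$ be a polytope, and let $f$ and $(\ell_i)_{i\in I}$ be linear functions, with $I$ finite. For each $z\in Z$, fix a set $A(z)\subset\{i\mid\ell_i(z)\le0\}$. Then there are polytopes $(S_i)_{i\in I}$ such that, for every $z\in Z$:*

(i) *$z\in S_i\Leftrightarrow\ell_i(z)\le0$, and $z\in\operatorname{bd}S_i\Leftrightarrow i\in A(z)$.*

(ii) *If $G\subset A(z)$ and $z$ is the unique minimizer of $f$ over $\{x\in Q\mid \ell_i(x)\le0,\ i\in G\}$, then $z$ is the unique minimizer of $f$ over $Q\cap\bigcap_{i\in G}S_i$.*

*Proof.* Choose $\rho>0$ so that each $z\in Z$ is at distance at least $2\rho$ from $\operatorname{conv}(Z\smallsetminus\{z\})$, and let $0<\delta<\rho$. Let $S_i$ be the convex hull of the points $z$ with $\ell_i(z)\le0$, together with cubes of diameter $\delta$ centered at those among them for which $i\notin A(z)$. Each $z$ is at distance at least $\rho$ from the hull of all the other points and their cubes. This gives (i).

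Let $i\in A(z)$ and $x\in S_i\smallsetminus\{z\}$. Then $x=(1-\theta)z+\theta x'$ with $\theta\in[0,1]$, $\|x'-z\|\ge\rho$, and $\ell_i(x')\le\delta\|\ell_i\|$. Hence

$$\ell_i(x)\le\delta\rho^{-1}\|\ell_i\|\,\|x-z\|.\tag{2.1}$$

Hoffman's theorem [10] bounds the distance to the solution set of a consistent finite linear system by a constant times the largest violation. Under the hypothesis of (ii), it gives a constant $H$, independent of $\delta$, such that

$$\|x-z\|\le H\max\bigl(\{0\}\cup\{\ell_i(x)\mid i\in G\}\bigr)$$

whenever $x\in Q$ and $f(x)\le f(z)$. For small $\delta$, (2.1) shows that the only such $x$ in $\bigcap_{i\in G}S_i$ is $z$. One $\delta$ serves for the finitely many pairs $(z,G)$. ∎

**LEMMA 2.4.** *Given finitely many nonempty polytopes and a finite list of linear functions, there is a point $w$ whose projection onto each polytope minimizes the list lexicographically.*

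*Proof.* Append the coordinate functions to the list, so that each lexicographic minimizer is a single vertex $z$. A combination $\langle a,\cdot\rangle$ of the functions with sufficiently fast decreasing positive weights satisfies $\langle a,y-z\rangle>0$ at every other vertex $y$, in each polytope. For large $t$, we then have $\langle z+ta,y-z\rangle\ge0$. Take $w=-ta$. ∎

## 3. Convergence analysis.

A rule may store arbitrarily many cuts, but it discards at most one per iteration on average. We combine this observation with a ghost sample, a device from [17].

**THEOREM 3.1.** *Under* (A1)–(A3), *every rule satisfies*

$$(\forall n\ge1)\qquad\frac1n\sum_{t=0}^{n-1}\mathsf E\,v(x_t)\le8d\,n^{-\gamma},\qquad\text{where }\gamma=\frac1{5(d+1)^d}.$$

*Proof.* By conditioning on the seed, we may assume that the rule is deterministic. Fix an integer $h\ge2$ and set

$$L_0=1,\qquad L_{j+1}=h^{2d+3}L_j^{d+1}.$$

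Then $\log_hL_d=(2d+3)((d+1)^d-1)/d\le1/\gamma$. Let $T$ be a multiple of $L_d$. For $0\le j\le d$, partition $\{1,\dots,T\}$ into consecutive blocks of length $L_j$. These partitions are nested.

*Types of moves.* For each move $t$, choose $B\subset K_t$ with $|B|\le d$ and $x(B)=x_t$. By Lemma 2.1, $t\in B$. Count the elements of $B$ in the block of length $L_j$ that contains $t$. These $d+1$ counts are nondecreasing in $j$ and lie between $1$ and $d$. Hence the counts for $j$ and $j+1$ agree for some $j<d$. We say that the move has type $j$.

Fix $j$, and put $L=L_j$ and $q=L_{j+1}/L$. Consider a block $]\sigma,\sigma+qL]$ and its subblocks $]\tau_l,\tau_l+L]$, $1\le l\le q$. Call subblock $l$ *productive* if:

(a) at most $hL$ cuts are discarded during it;

(b) it contains a time $t$ with $x_t\ne x_{\tau_l}$ and $x_t=x(B)$, for some $B\subset K_t$ such that $|B|\le d$ and $B\cap\,]\sigma,\tau_l]=\varnothing$.

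A subblock containing a move of type $j$ satisfies (b).

*Counting productive subblocks.* For $\eta\in I^L$, run the algorithm on $(i_1,\dots,i_{\tau_l},\eta)$. If subblock $l$ is productive in this run, let $z_l(\eta)$ be the first iterate as in (b), and set $\Lambda_l(\eta)=J(z_l(\eta))$. Otherwise set $\Lambda_l(\eta)=+\infty$.

Let $\xi_l\in I^L$ be the indices actually drawn in subblock $l$. Draw one further $\eta$ with law $\mu^{\otimes L}$, independently of everything else, and use it for all $l$. Call $l$ *successful* if

$$\Lambda_l(\eta)\le\Lambda_l(\xi_l)<+\infty.$$

Given $i_1,\dots,i_{\tau_l}$, these two values are independent and identically distributed. If $\pi_l$ is the conditional probability that subblock $l$ is productive, the conditional probability of success is therefore at least $\pi_l^2/2$.

We now bound the number of successes deterministically. For successful $l<l'$,

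$$J(z_l(\eta))\le J(x_{\tau_l+L})\le J(x_{\tau_{l'}})<J(z_{l'}(\eta)).\tag{3.1}$$

Let $O_l$ be the disjoint union of $K_{\tau_l}\cap[1,\sigma]$ and the $L$ positions of $\eta$. Each element of $O_l$ names a constraint, and $O_{l'}\subset O_l$ for $l<l'$. For successful $l$, condition (b) gives a set $B_l\subset O_l$ of at most $d$ constraints with minimizer $z_l(\eta)$.

Let $W_l$ consist of the elements of $O_l$ violated by $z_l(\eta)$. Each is a position of $\eta$ or was discarded during the run on $\eta$. Thus (a) gives $|W_l|\le(h+1)L$. Clearly $B_l\cap W_l=\varnothing$. By (3.1) and Lemma 2.1(ii), $W_l\cap B_{l'}\ne\varnothing$ for successful $l<l'$.

Lemma 2.2 allows at most $((h+1)L+1)^d\le(2hL)^d$ successes. By the Cauchy–Schwarz inequality, the expected number of productive subblocks is

$$\mathsf E\sum_l\pi_l\le\Bigl(q\,\mathsf E\sum_l\pi_l^2\Bigr)^{1/2}\le\bigl(2q(2hL)^d\bigr)^{1/2}\le\frac qh.$$

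*Conclusion.* Summing over the blocks, the productive subblocks cover at most $T/h$ times in expectation. At most $T$ cuts are discarded in all, so the subblocks that fail (a) also cover at most $T/h$ times. Thus there are at most $2T/h$ moves of each type in expectation, and at most $2dT/h$ altogether.

The theorem is trivial if $n^\gamma<2$. Otherwise take $h=\lfloor n^\gamma\rfloor\ge n^\gamma/2$. Then $L_d\le n$, and we may choose $T\in[n,2n]$. ∎

**COROLLARY 3.1.** *Let $T_\lambda=\inf\{n\mid J(x_n)\ge\lambda\}$, and suppose that $\mathsf E\,T_\lambda=\theta<+\infty$ under the full rule. Then, under every rule,*

$$(\forall n\ge1)\qquad\mathsf P(T_\lambda\ge n)\le8d\,\theta\,n^{-\gamma}.$$

*In particular, $T_\lambda\le(16d\,\theta)^{1/\gamma}$ with probability at least $1/2$.*

*Proof.* Let $y\in E$ and $J(y)<\lambda$. The full rule cannot reach $\lambda$ before drawing a constraint violated by $y$. Hence $\theta\,v(y)\ge1$. On $\{T_\lambda\ge n\}$ this applies to $x_0,\dots,x_{n-1}$, and Theorem 3.1 gives the claim. ∎

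## 4. Counter construction.

Counters are a familiar source of lower bounds for pivoting methods [7], [11]. Here the dimension must stay fixed while the count becomes large, and the draws must be independent of the iterate.

We use two kinds of constraints, *symbols* and *keys*. Symbols are grouped in cells. They are active at most iterates, so they accumulate. A key addresses several cells and advances the count. After it is drawn, all but one of the symbols in each addressed cell become inactive. Discarding them writes the new count into those cells. An error-correcting code absorbs the occasional failure of a cell.

### 4.1. States.

Fix an integer $r\ge17$, put $s=16r$, and let $u$ be a sufficiently large power of two.

- A *slot* is an integer $j\in\{1,\dots,s\}$.
- A *cell* is a pair $(j,b)$ with $b\in\{1,\dots,u^8\}$.
- A *symbol* in this cell is a triple $(j,b,y)$ with $y\in\{1,\dots,u^5\}$.
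- A *key* is a vector $p\in\{1,\dots,u^8\}^s$. Its cells are the pairs $(j,p(j))$.

Put $c(b)=\lceil b/u^7\rceil$. The *signature* of a key $p$ is $c(p)=(c(p(j)))_j\in\{1,\dots,u\}^s$.

Identify the field with $u^5$ elements with the set $\{1,\dots,u^5\}$. Evaluating the polynomials of degree less than $8r$ at $s$ fixed points gives $u^{40r}$ words, any two of which agree in fewer than $8r$ slots [14]. Since $u^r(u+1)^{2s}\le u^{40r}$, we can assign distinct words $Y(t,c,c')$ to all triples with $1\le t\le u^r$ and $c,c'\in\{0,\dots,u\}^s$. All arithmetic below is real.

A *state of stage $k$*, where $0\le k\le u^r$, consists of the following data.

1. *Recorded keys* $p_t$ for $t\in R=\{k-2,k-1,k\}\cap[1,+\infty[$. We write $c_t=c(p_t)$. The key $p_k$ is the *newest* and the others are *older*.
2. Signatures $c_t\in\{1,\dots,u\}^s$ for the positive $t\in\{k-4,k-3\}$. For all $t\le0$ we put $c_t=0$.
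3. A set $U$ of at least $9r$ clean slots. Slot $j$ is *clean* if the numbers $c_t(j)$, $\max\{1,k-3\}\le t\le k$, are distinct.

For $t\in R$, put $y_t=Y(t,c_{t-1},c_{t-2})$. The symbol $(j,p_t(j),y)$ is *correct for $p_t$* if $y=y_t(j)$, and *wrong for $p_t$* otherwise.

### 4.2. Realization by polytopes.

Number the keys injectively by $\iota$ and the vectors in $\{0,\dots,u\}^s$ injectively by $\kappa$. For a state $z$ and a key $p$, set

$$\ell_p(z)=\bigl(\kappa(c(p))-\kappa(c_{k-3})\bigr)^2\prod_{t\in R}\bigl(\iota(p)-\iota(p_t)\bigr)^2.\tag{4.1}$$

This number is nonnegative. It vanishes exactly when $p$ is recorded or has signature $c_{k-3}$.

For $j\notin U$, set $\ell_{j,b,y}(z)=0$. For $j\in U$, the nodes $(p_t(j))_{t\in R}$ are distinct. Let $(\lambda_t)_{t\in R}$ be their Lagrange basis polynomials and set

$$\ell_{j,b,y}(z)=\bigl(c(b)-c_{k-3}(j)\bigr)^2\Bigl[\sum_{t\in R,\ t<k}\lambda_t(b)\bigl(y-y_t(j)\bigr)^2-M\prod_{t\in R}\bigl(b-p_t(j)\bigr)^2\Bigr].\tag{4.2}$$

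Here $M$ is so large that the bracket is negative whenever $b$ is not a node. Two properties follow.

(C1) $\ell_{j,b,y}(z)>0$ if and only if $j\in U$ and $(j,b,y)$ is wrong for an older key.

(C2) If $\ell_p(z)=0$, then $\ell_i(z)\ge0$ for every symbol $i$ in a cell of $p$.

For (C2), note that either $p(j)$ is a node or the first factor of (4.2) vanishes.

Expression (4.1) is a polynomial in $(\kappa(c(p)),\iota(p))$ of degrees at most $(2,6)$. For each $j$, (4.2) is a polynomial in $(c(b),b,y)$ of degrees at most $(2,4,2)$. Take their $21+45s$ coefficients as coordinates of $z$, with zero coefficients for the slots outside $U$. Every $\ell_i$ is then a linear function.

Add four coordinates:

$$f(z)=k(s+1)-|U|,\qquad\alpha(z)=0,\qquad\beta_\epsilon(z)=\begin{cases}1&\text{if }k\equiv\epsilon\pmod2,\\0&\text{otherwise,}\end{cases}\quad\epsilon\in\{0,1\}.$$

Add also two points $z_-$ and $z_+$, with

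$$f(z_-)=-s-1,\qquad\alpha(z_-)=1,\qquad f(z_+)=(u^r+1)(s+1),$$

and all their other coordinates zero. Finally, give each point two more coordinates $(\nu,\nu^2)$, where $\nu$ is its serial number.

The resulting set $Z$ is the vertex set of a polytope $E\subset\mathbb R^{D}$, where $D=720r+27$. Put

$$E_+=E\cap\{\alpha\le0\}=\operatorname{conv}(Z\smallsetminus\{z_-\}).$$

We prescribe the active sets as follows.

- $A(z_-)$ consists of all symbols.
- $A(z_+)$ consists of all symbols and all keys.
- For a state $z$, $A(z)$ consists of its recorded keys and all symbols $i$ with $\ell_i(z)\le0$, except those that lie in a clean slot and are wrong for the newest key.

Let $(S_i)$ be the polytopes given by Lemma 2.3 with $Q=E_+$. They all contain $z_-$ and $z_+$. Every state violates at least half of the keys.

**PROPOSITION 4.1.** *Let $z$ be a state of stage $k$ whose signatures $c_t$, $\max\{1,k-4\}\le t\le k$, are distinct. Suppose that $G\subset A(z)$ contains:*

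(a) *the recorded keys;*

(b) *for each recorded key, more than $s-r$ of its correct symbols;*

(c) *in each clean slot outside $U$, a symbol that is wrong for an older key.*

*Then $z$ is the unique minimizer of $f$ over $E_+\cap\bigcap_{i\in G}S_i$.*

*Proof.* By Lemma 2.3(ii), we may replace the sets $S_i$ by the inequalities $\ell_i\le0$. Write a feasible point as a convex combination of $Z\smallsetminus\{z_-\}$, and let $z'$ have positive weight. Since (4.1) is nonnegative, $\ell_p(z')=0$ for every key $p\in G$. By (C2), applied to all points of positive weight, $\ell_i(z')=0$ for every symbol $i\in G$ in a cell of such a key.

It suffices to show that $f(z')\le f(z)$ implies $z'=z$. Such a $z'$ is a state of stage $k'\le k$. We mark its data with primes.

Suppose that an older key $p'_t$ of $z'$ equals a recorded key $p_\tau$ of $z$. By (C1), (b), and $|U'|\ge9r$, the words $y'_t$ and $y_\tau$ agree in more than $8r$ slots. Therefore

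$$t=\tau,\qquad c'_{t-1}=c_{t-1},\qquad c'_{t-2}=c_{t-2}.\tag{4.3}$$

We claim that $z'$ records every key recorded by $z$. If $k\le3$, this follows from $c'_{k'-3}=0$. Let $k\ge4$. Of the three keys of $z$, at most one has signature $c'_{k'-3}$ and at most one is the newest key of $z'$. So one of them is an older key of $z'$. Then (4.3) gives $k'\ge k-1$ and $c'_{k'-3}=c_{k'-3}$. This signature differs from $c_{k-2}$, $c_{k-1}$, and $c_k$, which proves the claim.

Since $k'\le k$, the two states record the same set of keys. If $k\le3$, counting the keys gives $k'=k$. If $k\ge4$, (4.3) with $t=k'-2$ gives the same conclusion. Now (4.3) shows that the keys are in the same order and that all signatures agree.

By (c) and (C1), $U'\subset U$. Hence $f(z')\le f(z)$ forces $U'=U$, and $z'=z$. ∎

### 4.3. Behavior under random control.

Draw indices independently as follows. Each symbol has probability $u^{-14}$. The keys are equally likely and have total probability $u^{-8}$. One further index, the *gate*, has probability $u^{-17}$. All other outcomes are ignored. Let $g$ be the time of the first gate, and let $p_1,p_2,\dots$ be the keys drawn after $g$, with signatures $c_1,c_2,\dots$.

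The *counter process* starts at $z_-$ with any set of retained symbols and no retained keys. At each time it minimizes $f$ subject to the retained cuts and the new one, within $E$ before time $g$ and within $E_+$ from then on. It then discards the inactive cuts.

Call the draws *regular* if (R1) holds and (R2)–(R4) hold for every $p_t$ drawn by time $u^r$.

(R1) $u^{15}<g\le u^{18}$, and every interval of $u^{15}$ consecutive times in $[1,u^r]$ contains every symbol and at most $2u^7$ draws of keys.

(R2) Fewer than $r$ slots $j$ satisfy $c_t(j)\in\{c_{t-1}(j),\dots,c_{t-4}(j)\}$.

(R3) Fewer than $r$ cells of $p_t$ are cells of some $p_\tau$ with $t-3u^7\le\tau<t$.

(R4) Fewer than $r$ draws between $p_t$ and $p_{t+1}$ are symbols in cells of $p_{t-1}$ or $p_{t-2}$.

**PROPOSITION 4.2.** *For fixed $r$, the draws are regular with probability $1-O(u^{-2})$. If they are regular, all minimizers in the counter process up to time $u^r$ are unique. The iterate at time $n\le u^r$ is $z_-$ if $n<g$. Otherwise it is a state whose stage is the number of keys drawn in $]g,n]$.*

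*Proof.* We have $\mathsf P(g\le u^{15})\le u^{-2}$ and $\mathsf P(g>u^{18})\le e^{-u}$. A given interval misses a given symbol with probability at most $e^{-u}$. By Chernoff's bound, it contains too many keys with probability at most $e^{-u^7/3}$. There are polynomially many intervals and symbols, so (R1) fails with probability $O(u^{-2})$.

Given the past and the fact that a key is drawn at the current time, (R2), (R3), and (R4) fail for that key with probabilities at most

$$\binom sr\Bigl(\frac4u\Bigr)^r,\qquad\binom sr\Bigl(\frac3u\Bigr)^r,\qquad\Bigl(\frac{2s\,u^5u^{-14}}{u^{-8}}\Bigr)^r.$$

Each is $O(u^{-r})$. The expected number of keys by time $u^r$ is $u^{r-8}$, which proves the first assertion.

Suppose that the draws are regular. Before $g$, the minimizer is $z_-$, all symbols are kept, and all keys are discarded. From $g$ on, we prove by induction that the iterate is the following state $z$. Its stage $k$ is the number of keys drawn since $g$, and its keys and signatures are the actual ones. Let $H$ be the family of retained cuts together with the new one. Then $U$ is the set of clean slots in which $H$ contains no symbol that is wrong for an older key.

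*The set $U$ is large enough.* By (R2) for $k-4\le t\le k$, all but at most $5r$ slots are clean at each of the stages $k-2,k-1,k$. In such a slot, the cell of an older key $p_t$ held no wrong symbol at the end of stage $t$. Any wrong symbol now in it was drawn during stage $k-1$ or $k$. By (R4), this affects at most $2r$ slots. Thus $|U|\ge9r$, and $z$ is a state.

*The state $z$ satisfies $H$.* For symbols, this follows from (C1) and the definition of $U$. The only key in $H$ that may be unrecorded is $p_{k-3}$, and it has signature $c_{k-3}$.

*The family $G=H\cap A(z)$ satisfies Proposition 4.1.* The signatures are distinct by (R2), and (a) is clear. In a clean slot the newest key's cell differs from the older keys' cells. Hence the wrong symbols that define $U$ belong to $A(z)$, which gives (c).

For (b), consider the time at which a recorded key $p_t$ was drawn. Every symbol had been drawn during the preceding $u^{15}$ times. During those times, symbols were discarded only from cells of the preceding $2u^7+1$ keys. By (R3), more than $s-r$ cells of $p_t$ therefore held all their symbols. The correct ones are kept during stage $t$. They are also kept during stages $t+1$ and $t+2$, because symbols are discarded only from the newest key's cells in clean slots. This gives (b).

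Thus $z$ is the unique minimizer for $G$. Since it satisfies $H\supset G$, it is the unique minimizer for $H$. By Lemma 2.3(i), the cuts retained are exactly those in $G$. ∎

## 5. Examples.

### 5.1. A cascade of counters.

Fix $r\ge17$ and $m\ge1$. Take $m$ counters with parameters $u_l=u^{3^{l-1}}$, $1\le l\le m$. Write points of $(\mathbb R^D)^m$ as $(x^1,\dots,x^m)$, and let $E$ now be the product of the $m$ polytopes. The constraints are as follows.

- The keys and symbols of level $l$ constrain $x^l$ only. They have the probabilities of section 4.3 with $u_l$ in place of $u$.
- Level $m$ has one gate, $\alpha(x^m)\le0$, with probability $u_m^{-17}$.
- Each level $l<m$ has two gates, each with probability $u_l^{-17}$:
$$\alpha(x^l)+2\beta_\epsilon(x^{l+1})\le2,\qquad\epsilon\in\{0,1\}.\tag{5.1}$$
- The constraint $x\in E$ receives the remaining probability, which is positive for large $u$.

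Intersect these sets with a large cube containing $E$ in its interior, so that they are polytopes. They all contain $(z_+,\dots,z_+)$. By Lemma 2.4, we can choose $J=\|\cdot-w\|^2/2$ so that every subproblem minimizes $(f(x^m),\dots,f(x^1))$ lexicographically.

The constraints of the levels below $l$ can always be met by setting those components to $z_+$. Consequently $x^m$ minimizes $f$ subject to the cuts of level $m$ alone. If that minimizer is unique, $x^{m-1}$ minimizes $f$ subject to the cuts of level $m-1$ with $x^m$ substituted, and so on.

The gate of level $m$ stays active once drawn. Under the active rule, level $m$ therefore follows the counter process. Products with intervals $[-1,1]$ carry the example to any larger dimension.

### 5.2. Lower bounds.

**THEOREM 5.1.** *Let $q\ge1$ be an integer and let $d\ge13000q$. There is a sequence of projection problems in $\mathbb R^d$, each with finitely many polytopes and a law $\mu$, such that:*

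(i) *the expected time $\theta$ taken by the full rule to reach $\overline x$ is finite and tends to infinity along the sequence;*

(ii) *under the active rule, $\mathsf P(x_n\ne\overline x\text{ for all }n\le\theta^q)\to1$.*

*Proof.* Take $m=1$ and $r=17q+1$, so that $D\le13000q$, and let $u\to+\infty$. For any state, the keys at which (4.1) vanishes have at most four signatures. By Lemma 2.3(ii), the gate and any five keys with distinct signatures thus force the minimizer to be $z_+$. Hence $\overline x=z_+$. The iterate is $z_-$ until the gate is drawn, so

$$u^{17}\le\theta\le u^{17}+10u^8.$$

By Proposition 4.2, with probability $1-O(u^{-2})$ the active rule does not reach $z_+$ by time $u^{17q+1}$. This time exceeds $\theta^q$ for large $u$. ∎

**THEOREM 5.2.** *Let $m\ge1$ be an integer and let $d\ge18027m$. For infinitely many $N$, there are a projection problem in $\mathbb R^d$ with finitely many polytopes and a law $\mu$ such that the active rule satisfies*

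$$\frac1N\sum_{n=0}^{N-1}\mathsf E\,v(x_n)\ge N^{-3^{-m}}\qquad\text{and}\qquad\mathsf E\,v(x_N)\ge N^{-3^{-m}}.$$

*Proof.* Take $r=25$, so that $D=18027$, and put $N=u_m^{25}$. Fix $n\in[u_m^{19},N]$. Set $t_m=0$. For $l<m$, let $t_l$ be the last time up to $n$ at which a key of level $l+1$ is drawn, or $0$ if there is none. We claim that, with probability $1-O(1/u)$, the following hold for every $l$:

(a) $u_l^{19}\le n-t_l\le u_l^{25}$;

(b) the draws after $t_l$ are regular for level $l$, with respect to each of its gates.

For $l=m$, this follows from the choice of $n$ and Proposition 4.2. Let $l<m$. Keys of level $l+1$ have total probability $u_l^{-24}$, so (a) fails with probability at most $u_l^{-5}+e^{-u_l}$. For fixed $t$, regularity of the draws after $t$ is independent of the draw at $t$. A union bound over $t\in[n-u_l^{25},n]$ shows that (a) holds while (b) fails with probability at most

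$$(u_l^{25}+1)\,u_l^{-24}\,O(u_l^{-2})=O(1/u_l).$$

This proves the claim.

Assume (a) and (b). We show, by downward induction on $l$, that level $l$ follows during $[t_l,n]$ a counter process started at $t_l$. This is known for $l=m$. Suppose that it holds for all levels above $l$. By Proposition 4.2, their minimizers are unique. The gate of level $l+1$ has been drawn by time

$$t_{l+1}+u_{l+1}^{18}\le n-u_{l+1}^{19}+u_{l+1}^{18}<n-u_l^{25}\le t_l.$$

Hence, at time $t_l$, level $l+1$ advances by one stage. It remains in the new stage through time $n$. Let $\epsilon$ be the parity of that stage.

At time $t_l-1$ we have $\beta_\epsilon(x^{l+1})=0$. Since $\alpha\le1$ on $E$, gate $\epsilon$ in (5.1) is inactive at that time and is not retained. Throughout $[t_l,n]$, the other gate imposes no restriction, while gate $\epsilon$ reads $\alpha(x^l)\le0$ and stays active once drawn.

It follows that $x^l=z_-$ at time $t_l$, whatever happened earlier at level $l$. All keys of that level are then discarded, and a counter process starts. This completes the induction.

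By (a), (b), and Proposition 4.2, $x_n^1$ is a state. It violates at least half of the keys of level $1$, so $v(x_n)\ge u^{-8}/2$. For large $u$ we conclude that

$$\mathsf E\,v(x_n)\ge u^{-8}/4\qquad\text{for all }n\in[u_m^{19},N].$$

Both quantities in the theorem are therefore at least $u^{-8}/8$. For large $u$, this exceeds $u^{-25/3}=N^{-3^{-m}}$. ∎

Theorems 3.1 and 5.2 together give (1.1).

### 5.3. Comments.

On the problems of Theorem 5.2, the full rule makes at most $d(1+\log N)$ moves in $N$ iterations, in expectation. The active rule makes at least $N^{1-3^{-m}}$. Theorem 5.1 shows that the degree of the polynomial bound in Corollary 3.1 must grow at least linearly with $d$.

The examples depend on the horizon and use nonuniform laws. They are also degenerate, since many cuts are active without being needed to determine the iterate. No lower bound is claimed for half-space constraints or for problems in general position, and the dimensional constants have not been optimized. We leave open where $\log(1/\gamma_d)$ lies between the orders $d$ and $d\log d$, and what the optimal degree in Corollary 3.1 is.
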